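# Task-Cloning Algorithms against Adversarial Machine Slowdowns in a Cluster with a Capacity Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stragglers in a MapReduce cluster arise when machines slow down or stall without warning. Competitive analyses of flowtime under task cloning have replaced this behavior by a known speedup function. We analyze the slowdowns directly. Each of $M$ machines has an arbitrary, unknown, time-varying speed in $[0,1]$, and the total speed never falls below $\delta M$. Jobs are task graphs that arrive online. A copy of a task can be paused or killed for free, but its progress cannot be moved.

Given constant-factor estimates of task workloads and fixed $\epsilon,\delta>0$, we design a randomized $(1+\epsilon)$-speed $O(\log^* M)$-competitive algorithm for the weighted sum of job flowtimes against an oblivious adversary. A deterministic variant is $O(\log M)$-competitive. Neither monitors speeds or progress, while the benchmark knows all future arrivals and slowdowns. For $\delta\le 1/2$, both ratios are optimal in $M$ at every constant speed, and any scheduler that does not clone has ratio $\Omega(\log M)$. If progress can be measured and a lower bound on workloads is known, the randomized guarantee needs no estimates, at the price of a constant exponential in $1/(\epsilon\delta)$.

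## I. Introduction

A data-parallel job waits for its slowest task. Since the original MapReduce system [1], clusters have protected themselves by running several copies of a task and keeping the first result [2], [3]. Every extra copy takes capacity from other jobs, so the scheduler must decide jointly which jobs to serve and how much redundancy to give them.

Xu and Lau [4] posed this as an online problem: minimize the weighted sum of job flowtimes under precedence constraints, with speed $1+\epsilon$ and as little information as possible. They attribute stragglers to failing or congested machines. Their model, however, keeps machine speeds constant and describes cloning by a concave speedup function. Later work models machine variability explicitly, but assumes stationarity, relies on checkpoints, and replaces the progress of redundant copies by its mean [5].

This leaves the underlying question open. If machines slow down unpredictably and their work cannot be recovered elsewhere, can cloning keep a busy cluster close to a scheduler that foresees every slowdown? There are two obstacles. At speed $1+\epsilon$, only a small fraction of the work can be duplicated. In addition, pausing a task to serve a more urgent job ties that task to a machine that may never run again.

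We answer the question positively when the cluster always retains a fraction $\delta$ of its nominal capacity and copies can be paused. For fixed $\epsilon$ and $\delta$, our contributions are the following.

- After discussing earlier work in Section II, we formulate a model with arbitrary machine speeds and arbitrary precedence graphs (Section III).
- For $\delta\le1/2$ and any constant speed, we prove a lower bound of $\Omega(\log^* M)$ for randomized schedulers. The bound is $\Omega(\log M)$ for deterministic schedulers and for schedulers that do not clone (Section IV).
- Our main result matches the randomized and deterministic bounds at speed $1+\epsilon$, given constant-factor workload estimates. If no job has more than $\Lambda$ tasks ready at once, the randomized ratio is $O(1+\log^*\min\{M,\Lambda\})$ (Section V).
- We remove the estimates from the randomized result when progress can be measured and workloads have a known lower bound (Section VI).

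## II. Related work

The analysis of SRPTMS+C in [4] ends with the ratio $(C+1+\epsilon)/\epsilon^2$, where $C$ is used to bound a sum over the tasks of a phase. The SRPT+R algorithm of [5] is $(1+\epsilon)$-speed $O(1/\epsilon)$-competitive for total flowtime with checkpointing. Both results concern speedup-function models and are not formally comparable with ours. Stochastic analyses such as [6] draw the durations of copies independently from a fixed distribution.

The closest worst-case work is by Kalyanasundaram and Pruhs [7]. They use redundancy against permanent and transient faults, for the makespan and average completion time of jobs released together. The iterated logarithm already appears in their randomized bounds, and our randomized lower bound adapts that phenomenon to the present model. Tower-like growth of effort on surviving tasks is also familiar from parallel algorithms [8]. Awerbuch et al. [9] study the choice of workstations with unpredictable availability, and Fernández Anta et al. [10] study backlog under crashes and restarts. To our knowledge, no earlier algorithm has a flowtime guarantee for online arrivals under arbitrary unknown slowdowns without migration, even for single-task jobs.

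On reliable machines with migration, speed $1+\epsilon$ gives constant ratios for speedup curves [11], unrelated machines [12] and DAG jobs [13]. Following [11], [12], we price a job by the weight of the alive jobs that arrived no later. Comparing capped payments with the value of machine time is the principle formulated by Jäger, Lindermayr and Zondervan [14]. We also use Graham's critical-path argument [15].

We add two mechanisms. The first freezes the price of a copy at its launch, which lets the accounting tolerate lost work and the absence of migration. The second groups jobs into layers, which lets redundancy grow while the load fluctuates arbitrarily.

## III. System Model and Problem Formulation

The cluster has $M\ge2$ machines. Machine $i$ has a measurable speed $s_i(t)\in[0,1]$. The only assumption on the speeds is a *capacity floor*: for a known $\delta\in(0,1]$,

$$S(t):=\sum_i s_i(t)\ge\delta M\qquad\text{for all }t.\tag{1}$$

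Slowdowns may be correlated across machines and may last for any length of time.

Finitely many jobs are numbered in order of arrival. Job $j$ has arrival time $a_j$, weight $w_j>0$, and a finite directed acyclic graph of tasks. Task $v$ has workload $p_v>0$. A MapReduce job is the case in which every map task precedes every reduce task.

An unfinished task is *ready* if its job has arrived and its predecessors have finished. A job is *alive* during $[a_j,f_j)$, where $f_j$ is the time at which its last task finishes. Table I collects the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $W_j$ | total workload of job $j$ |
| $D_j$ | largest total workload of a path in job $j$ |
| $u_j(t)$ | number of ready tasks of job $j$ |
| $\Lambda$ | most tasks of one job that can be ready together |
| $N(t)$ | total weight of the alive jobs |
| $\pi_j(t)$ | total weight of the alive jobs numbered at most $j$ |
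| $\log^* x$ | iterations of $\log_2$ needed to bring $x$ to at most 1 |

### A. Copies and information

A copy of a ready task starts from scratch on one machine and stays there. A machine may divide its speed among its copies in any proportions, and in particular may pause them. Launching, pausing and killing are free. Task $v$ finishes when a single copy has received $p_v$ work, and its other copies then disappear.

The scheduler learns $w_j$ at time $a_j$. When $v$ becomes ready, it learns an estimate $\hat p_v\in[p_v,bp_v]$, where $b\ge1$ is known. It observes task completions. It does not observe speeds, progress, or tasks that are not yet ready.

### B. Objective and benchmark

We minimize $\mathrm{ALG}=\sum_j w_j(f_j-a_j)$. Let $\mathrm{OPT}$ be the optimal cost of a scheduler that knows the entire input, including all speeds. We even allow it to migrate copies with their progress.

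**Definition 1.** An algorithm is *$\sigma$-speed $c$-competitive* [16] if, when machine $i$ gives it speed $\sigma s_i(t)$, it has $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ on every input. The input is fixed before the algorithm's random choices.

**Proposition 1.** *If (1) holds on an interval $I$, then at least $\delta M/2$ machines satisfy $\int_I s_i\ge\delta|I|/2$. At each time in $I$, at least $\delta M/2$ machines have speed at least $\delta/2$.*

*Proof.* If $g$ machines satisfy the first inequality, then $\delta M|I|\le g|I|+M\delta|I|/2$. The second claim is proved in the same way. ∎

## IV. Lower bounds: all the tasks arrive together

A single Map phase already limits what any scheduler can achieve.

**Theorem 1.** *Fix $\sigma\ge1$, let $M$ be sufficiently large, and let $0<\delta\le1/2$. On one job of $\lfloor M/4\rfloor$ independent unit tasks, the competitive ratio at speed $\sigma$ is*

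1. *$\Omega(\delta^{-1}\log^*M)$ for every randomized algorithm;*
2. *$\Omega(\delta^{-1}\log M)$ for every randomized algorithm that never holds two copies of a task at once;*
3. *$\Omega(\delta^{-1}\log M)$ for every deterministic algorithm.*

*The constants depend only on $\sigma$. The bounds hold even if the algorithm sees all past and current speeds and the benchmark neither clones nor migrates.*

The proof is in Appendix A.

**Remark 1.** The factor $1/\delta$ shows that the capacity floor cannot simply be dropped. Without it, no constant speed gives a finite ratio on large clusters.

## V. Online scheduling with cloning under arbitrary slowdowns

We now present *Priced Primary Scheduling plus Cloning* (PPS+C). Fix $0<\epsilon\le1$. Each machine reserves speed $(1+\epsilon/2)s_i(t)$ for *primary copies* and $(\epsilon/2)s_i(t)$ for *clones*. Primary copies keep the cluster efficiently used. Clones advance the jobs that have few ready tasks. Both parts use the even integer

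$$R=2\left\lceil 500\,b/(\epsilon\delta^2)\right\rceil .$$

### A. The pricing principle for primary copies

We call $\pi_j(t)$ the *price* of job $j$. It is defined for all $t\ge a_j$, never increases, and is at most $N(t)$. A job earns credit at rate $R^3Mw_j$ and spends it on primary copies. A ready task $v$ of job $j$ is *eligible* if it has no primary copy and

$$(\text{payments of } j\text{ so far})+\pi_j(t)\,\hat p_v\le R^3Mw_j(t-a_j).\tag{2}$$

Each primary copy carries a fixed *tag*, equal to its job's price at the launch.

> **Algorithm 1: Primary copies.** At every time $t$:
>
> 1. Kill each primary copy whose tag exceeds $R$ times the current price of its job.
> 2. While some job $j$ has an eligible task $v$, and $\pi_j(t)$ exceeds $1+\epsilon/8$ times the largest tag on some machine (zero if it has none), launch $v$ there with tag $\pi_j(t)$. Job $j$ pays $\pi_j(t)\hat p_v$.
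> 3. On each machine, run the primary copy with the largest tag and pause the other primary copies.

Step 1 may discard a nearly finished copy. The task is then relaunched only at a price more than $R$ times lower, so repeated work has little value when measured in prices.

### B. Task-cloning algorithm design

An alive job $j$ belongs to *layer* $c\in\mathbb Z$ at time $t$ if

$$R^{c-1}\le\min_{a_j\le t'\le t}N(t')<R^c .$$

A job can only move to lower layers. Moreover,

$$\text{layer } c \text{ has total weight below } R^c,\ \text{ and } N(t)\ge R^{c-1}\text{ while it is nonempty.}\tag{3}$$

For the first claim, choose for each job in the layer a time up to $t$ at which it was alive and $N<R^c$. All these jobs were alive at the latest chosen time. The second claim is immediate.

Layer $c$ is *active* when $R^{c-1}\le N(t)<R^{c+1}$, so at most two layers are active at once. Set

$$Q=R^6M,\qquad H=\lceil 8R^6/\delta\rceil,\qquad \rho=\frac{\epsilon}{4H},\qquad \ell_v=\frac{64\,\hat p_v}{\rho\delta^2}.$$

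Clones are launched in groups called *attempts*. An attempt for $v$ has a *window* of length $\ell_v$ beginning at its launch. Its *index* $k$ is the number of failures of $v$, as defined in step 4 below, since the job entered its current layer. It consists of $n_k$ clones, where $n_0=n_1=R^2$. It is *ordinary* if $k\le1$ and *escalated* otherwise.

> **Algorithm 2: Clones in layer $c$.**
>
> 1. A ready task of job $j$ with no running attempt starts one as soon as the relevant quota permits. Job $j$ may have at most $R^4Mw_j/R^c$ ordinary attempts at once. The escalated attempts of the layer may together hold at most $Q$ clones.
> 2. While the layer is active, each machine $i$ holding at most $H$ of its clones runs each at speed $\rho s_i(t)$. All other clones of the layer are paused.
> 3. An attempt ends, and its clones are killed, when its task finishes or its job changes layer. Otherwise it *expires* at the end of its window, and its clones are killed then.
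> 4. An expired attempt is *void* if the layer was inactive for more than a $\delta/4$ fraction of its window. Any other expired attempt is a *failure*.

Clones use speed at most $2H\rho s_i(t)=(\epsilon/2)s_i(t)$, as required. By (3), a layer holds at most $Q$ clones in ordinary attempts and at most $2Q$ in total. Hence

$$\text{at most }\delta M/4\text{ machines hold }H\text{ or more clones of a given layer.}\tag{4}$$

It remains to choose the sizes and locations of attempts.

**Randomized variant.** For $k\ge1$, let $n_{k+1}=\min\{\lfloor e^{\delta n_k/4}\rfloor,Q/2\}$. Place the clones one at a time, each on a uniformly random machine among those holding fewer than $H$ clones of the layer.

**Deterministic variant.** Let $n_k=2^{k-1}R^2$ for $1\le k\le1+\lceil\log_2M\rceil$. Appendix D shows that larger indices never occur. A *seat* of size $n$ is a list of $n$ machines, with repetitions allowed. It is *weak* for a set $X$ of machines if fewer than $\delta n/8$ of its entries lie in $X$.

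**Lemma 1.** *There is a family with $\lfloor2Q/n\rfloor$ seats of each of these sizes $n$ such that, for every $X$ with $|X|\ge\delta M/4$, the seats weak for $X$ have total size at most $RM$.*

Appendix B proves this by the standard probabilistic construction of samplers. The family is fixed in advance. An attempt takes any seat of its size that is not in use in its layer, and places one clone on each entry.

In both variants, $R^2\le n_k\le Q/2$.

### C. Resource augmentation analysis

We compare PPS+C with a relaxation. A *fluid schedule* gives job $j$ a rate $x_j(t)\ge0$ on an interval $[a_j,g_j]$, subject to

$$\int x_j=W_j,\qquad \sum_jx_j(t)\le(1+\epsilon/16)S(t).$$

Its cost is $G=\sum_jw_j(g_j-a_j)$.

Call an alive job *narrow* if $u_j(t)\le R^3Mw_j/N(t)$, and let $\nu(t)$ be the total weight of the narrow jobs. Fix a horizon $T$ and put $A=\int_0^TN(t)\,dt$. The next lemma shows that primary copies control all delay except that of narrow jobs.

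**Lemma 2.** *For every fluid schedule and every execution of PPS+C,*

$$\frac{\epsilon\delta}{8}A\le(R^3+2)G+\frac{6A}{R}+2\int_0^T\nu(t)\,dt .$$

The clones control the remaining term. For the deterministic variant, let $\kappa=1+\lceil\log_2M\rceil$. For the randomized variant, let $\kappa$ be the least $k\ge1$ such that

$$n_k\ge\theta:=\min\{R^2\Lambda,\,Q/2\}.$$

Since $\delta n_k/4\ge4\sqrt{n_k}$, the randomized sizes satisfy $\sqrt{n_{k+1}}\ge2^{\sqrt{n_k}}$ for $k\ge1$ until they reach $Q/2$. Thus $\kappa=O(\log^*R+\log^*\min\{M,\Lambda\})$ in that variant.

**Lemma 3.** *In both variants,*

$$\mathbb E\int_0^T\nu(t)\,dt\le\frac{128(\kappa+1)b}{\rho\delta^2}\sum_jw_jD_j+\frac{26}{\delta R}\,\mathbb E[A].$$

The two lemmas are proved in Appendices C and D. They yield the main result.

**Theorem 2.** *Assume the floor (1) and estimates within a factor $b$. For $0<\epsilon\le1$ and every fluid schedule, PPS+C at speed $1+\epsilon$ satisfies*

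$$\mathbb E[\mathrm{ALG}]\le O(R^4)\,G+O(R^8\kappa)\sum_jw_jD_j .\tag{5}$$

*Consequently, its competitive ratio is*

- *$\mathrm{poly}(b/(\epsilon\delta))\cdot(1+\log^*\min\{M,\Lambda\})$ in the randomized variant;*
- *$\mathrm{poly}(b/(\epsilon\delta))\cdot\log M$ in the deterministic variant.*

*Proof.* Take expectations in Lemma 2 and apply Lemma 3. The coefficient of $\mathbb E[A]$ on the right is at most $58/(\delta R)<\epsilon\delta/16$. Since $A\le T\sum_jw_j$, we may subtract this term. Using $1/\rho=O(R^6/(\epsilon\delta))$ then bounds $\mathbb E[A]$ by the right side of (5). Monotone convergence as $T\to\infty$ gives (5).

Every offline schedule induces a fluid schedule of no greater cost. Speeds are at most 1, so also $\sum_jw_jD_j\le\mathrm{OPT}$. ∎

**Remark 2.** The deterministic guarantee holds for every speed pattern. It therefore covers slowdowns chosen in response to the scheduler's placements, with $\mathrm{OPT}$ evaluated on the speeds that occurred.

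## VI. Scheduling without workload estimates

Suppose that the scheduler receives no estimates but can measure the work received by each copy. Suppose also that it knows a lower bound on all workloads, normalized to 1. We combine Theorem 2 with the standard device of geometric restarts with a random offset.

Let $q=\lceil512/(\epsilon\delta)\rceil$. Each job $j$ independently draws $\xi_j$ uniformly from $\{0,\dots,q-1\}$. Each of its tasks $v$ is replaced by a chain of *trials* with limits $2^{\xi_j},2^{\xi_j+q},2^{\xi_j+2q},\dots$. The chain ends at the first limit that is at least $p_v$.

A copy of a trial runs $v$ from scratch. It finishes the trial when it completes $v$ or reaches the limit. We run randomized PPS+C on the trials, with the limits as estimates and $b=2^q$.

**Theorem 3.** *Assume the floor (1), measurable progress, and $p_v\ge1$ for all tasks. Without workload estimates, this algorithm is $(1+\epsilon)$-speed competitive with ratio $2^{O(1/(\epsilon\delta))}(1+\log^*\min\{M,\Lambda\})$.*

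The proof is in Appendix E.

**Remark 3.** The bound holds for each fixed input. It therefore extends to random workloads with any joint distribution, provided that all copies of a task have the same workload and it is at least 1. No moments need to be known.

## VII. Conclusions

For fixed $\epsilon$, $b$ and $\delta\le1/2$, we have determined how the cost of unforeseeable slowdowns grows with the cluster. The best ratio at speed $1+\epsilon$ is $\Theta(\log^*M)$ with randomization and $\Theta(\log M)$ without it. Detection and restart alone cannot achieve $o(\log M)$, even with perfect monitoring, so cloning has a provable advantage.

Our constants are large, and the algorithms rely on free pausing and launching. We make no empirical claims. The optimal dependence on $\epsilon$ and $\delta$ remains open, as does the need for an exponential constant in Theorem 3.

## Appendix

### A. Proof of Theorem 1

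The job has unit weight and arrives at time 0. There are $r$ rounds, and in each at most $M/2$ machines are *stalled* at speed 0.

- The first $r_0=\lceil8\sigma\rceil$ rounds have length $1/(2\sigma)$, and unstalled machines have speed 1.
- The remaining rounds have length $1/(4\sigma\delta)$, and unstalled machines have speed $2\delta$.

Afterwards all speeds are 1, so (1) always holds. By Proposition 1 with floor $1/2$, at least $M/4$ machines deliver one unit of work during $[0,4]$. The benchmark therefore costs at most 4. If a task survives all the rounds, the algorithm pays at least $(r-r_0)/(4\sigma\delta)$.

Call a copy *mature* once it has received $1/2$ work. A machine gives the algorithm at most $1/2$ work per round, so it produces at most $k$ mature copies in $k$ rounds. A task survives a round if all its copies that are mature at the start of the round are stalled.

*Part 1.* In each round, select every machine independently with probability $1/4$. Stall the selected machines unless there are more than $M/2$ of them, in which case stall none. This exception has probability $e^{-\Omega(M)}$.

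Condition on the history before a round, and suppose that $u$ tasks remain. They have at most $rM$ mature copies. By convexity, the number of tasks whose mature copies all lie on selected machines has mean at least $u\,4^{-rM/u}$. One machine changes this number by at most $r$, so the Efron–Stein inequality bounds its variance by $r^2M$. By Chebyshev's inequality, it falls more than $M^{2/3}$ below its mean with probability at most $r^2M^{-1/3}$.

Outside these exceptional events, $y=M/u$ grows to at most $2y4^{ry}$, provided that $u4^{-ry}\ge2M^{2/3}$. Take $r=\lfloor(\log^*M)/4\rfloor$, $z_1=\max\{r,7\}$ and $z_{k+1}=2^{2^{z_k}}$. For large $M$ we have $z_{r+1}\le\log_2M$. Also $2z4^{z^2}\le2^{2^z}$ for $z\ge7$. Induction now gives both the proviso and the bound $y\le z_{k+1}$ after round $k$. Thus the job survives all $r$ rounds with probability $1-o(1)$. The speeds are independent of the algorithm's coins, so some fixed input attains the bound.

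*Part 2.* Use the same distribution. Each task has at most one mature copy, so the mean above is at least $u/4$. Outside the exceptional events, at least $u/8$ tasks survive a round as long as $u\ge8M^{2/3}$. We may therefore take $r=\lfloor(\log_2M)/10\rfloor$.

*Part 3.* Let $n=\lfloor M/4\rfloor$ and $r=\lfloor\log_8n\rfloor$, and let $U_1$ contain all tasks. At the start of round $k$, let $m_k$ count the mature copies of tasks in $U_k$, and put $\lambda_k=1+2m_k/M$. Let $U_{k+1}$ consist of the $\lfloor|U_k|/\lambda_k\rfloor$ tasks of $U_k$ with the fewest mature copies. They have at most $m_k/\lambda_k\le M/2$ such copies. Stall the machines holding these copies.

Then $m_{k+1}$ is at most $M/2$ plus the number of copies that mature in round $k$. Hence $\sum_{i\le k}m_i\le3kM/2$, and the AM–GM inequality gives $\prod_{i\le k}\lambda_i\le4^k$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, induction yields

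$$|U_{k+1}|\ge\frac{n}{2^k\prod_{i\le k}\lambda_i}\ge\frac n{8^k}\ge1\qquad(k\le r).$$

So a task survives all the rounds. ∎

### B. Proof of Lemma 1

Choose all entries independently and uniformly, and fix $X$. By the Chernoff bound, a seat of size $n$ is weak with probability at most $e^{-\delta n/32}$. There are at most $4Q/R^2=4R^4M$ seats. If $Z$ is the total size of the weak seats, then

$$\mathbb E\,e^{\delta Z/64}\le\prod_{\text{seats}}\left(1+e^{-\delta n/64}\right)\le\exp\left(4R^4Me^{-\delta R^2/64}\right)\le e^M,$$

because $\delta R\ge1000$. Markov's inequality gives $\Pr[Z>RM]\le e^{-14M}$. A union bound over at most $2^M$ sets completes the proof. ∎

### C. Proof of Lemma 2

Integrals are over $[0,T)$. Define the *income* $I$ as the sum, over all primary copies, of the tag times the work received before $T$. We bound it from both sides.

*Upper bound.* Let $B_j=\frac R{R-1}\pi_j(g_j)W_j$ if $g_j<T$, and $B_j=0$ otherwise. On $[a_j,g_j]$ we have $\pi_j(g_j)\le\pi_j(t)\le N(t)$. Therefore

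$$\sum_jB_j\le\frac R{R-1}\int N\sum_jx_j\le\left(1+\frac\epsilon8\right)\int NS\le2MA.\tag{6}$$

By (2), the primary copies of job $j$ launched by time $g_j$ yield income at most $R^3Mw_j(g_j-a_j)$.

Now consider the successive primary copies of one task launched after $g_j$. The first has tag at most $\pi_j(g_j)$. Each later one follows a kill, so its tag is less than $1/R$ times the previous tag. Each receives at most $p_v$ work. Summing over tasks, these copies yield income at most $B_j$ and cost the job at most $bB_j$ in payments. Hence

$$I\le R^3MG+(1+\epsilon/8)\int NS.\tag{7}$$

*Lower bound.* Let $\pi^*(t)$ be the largest price of a job with an eligible task, or 0 if there is none. Put $\Delta=N-\pi^*$. Whenever $\pi^*>0$, step 2 of Algorithm 1 ensures that every machine runs a copy with tag at least $\pi^*/(1+\epsilon/8)$. Thus

$$I\ge\frac{1+\epsilon/2}{1+\epsilon/8}\int\pi^*S\ge(1+\epsilon/4)\int NS-2M\int\Delta .$$

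Combining this with (7) and (1) gives

$$\frac{\epsilon\delta}8A\le R^3G+2\int\Delta.\tag{8}$$

*Bounding $\Delta$.* By the definition of prices, $\Delta(t)$ is at most the weight of the alive jobs without an eligible task. Each such job is of one of two kinds. It is *starved* if some ready task has no primary copy and violates (2). It is *covered* if every ready task has a primary copy.

Suppose that task $v$ makes job $j$ starved at a time $t\in(g_j,T)$. A launch of $v$ at $t$ would continue the geometric sequence of tags considered above. Therefore

$$R^3Mw_j(t-a_j)<(\text{payments so far})+\pi_j(t)\hat p_v\le R^3Mw_j(g_j-a_j)+bB_j .$$

So before $T$, the job can be starved only up to time $g_j+bB_j/(R^3Mw_j)$. By (6), starved jobs contribute at most $G+2bA/R^3\le G+A/R$ to $\int\Delta$.

The alive jobs with price below $N(t)/R$ form a prefix in arrival order, so their total weight is below $N(t)/R$. The primary copies of all other jobs have tags in $[N(t)/R,\,RN(t)]$. Any two tags on one machine differ by a factor greater than $1+\epsilon/8$. A machine therefore holds at most $1+32\epsilon^{-1}\ln R\le R^2$ of these copies.

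It follows that the covered jobs with price at least $N(t)/R$ have at most $R^2M$ ready tasks in total. Each of them that is not narrow satisfies $w_j<u_j(t)N(t)/(R^3M)$, so these jobs have total weight at most $N(t)/R$. Altogether,

$$\int\Delta\le G+\frac{3A}R+\int\nu .$$

Substituting into (8) proves the lemma. ∎

### D. Proof of Lemma 3

Stop the execution at time $T$. Attempts still running then have not expired, so they are neither void nor failures. For a given task, layer and index, there is at most one non-void attempt.

Let $\tau_c$ be the total time during which layer $c$ is nonempty. By (3),

$$\sum_cR^c\tau_c\le\int_0^T\sum_{c:\,R^{c-1}\le N(t)}R^c\,dt\le2RA.\tag{9}$$

The *mass* of an attempt of index $k$ for task $v$ is $n_k\ell_v$. Let $Z_{j,c}$ be the total mass of the non-void escalated attempts of job $j$ in layer $c$.

**Step 1: escalated attempts have small mass.** We show for both variants that

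$$\mathbb E\sum_jZ_{j,c}\le\frac{2Q}{R^2}\,\mathbb E[\tau_c].\tag{10}$$

*Randomized variant.* Condition on the history up to the launch of an attempt of index $k$. Its window is then fixed. Call a machine *good* if the integral of its speed over this window is at least $\delta\ell_v/2$. By Proposition 1 and (4), each clone lands on a good machine with conditional probability at least $\delta/4$.

In a failure, the layer is inactive for time at most $\delta\ell_v/4$. No machine ever holds more than $H$ clones of the layer. A clone on a good machine would thus receive at least $\rho\delta\ell_v/4>p_v$ work, which is impossible. Hence the conditional probability of failure is at most $e^{-\delta n_k/4}$, whatever happens to other jobs during the window. For $k\ge1$ this is at most $1/n_{k+1}$.

Charge each non-void escalated attempt to the failure of the preceding index for the same task and layer. An attempt of index $k\ge1$ is charged at most $n_{k+1}\ell_v$, and only if it fails. Its conditional expected charge is therefore at most $\ell_v$.

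Every attempt of index at least 1 has its own immediate predecessor, which is an expired attempt of the same task in the same layer. Let $L_{j,c}$ be the total window length of the expired attempts of job $j$ in layer $c$. The number of attempts before $T$ is bounded, so we may sum the conditional expectations and obtain

$$\mathbb E[Z_{j,c}]\le\mathbb E[L_{j,c}].\tag{11}$$

A layer has at most $2Q/R^2$ attempts at once. Thus $\sum_jL_{j,c}\le(2Q/R^2)\tau_c$, which gives (10).

*Deterministic variant.* Let $X(t)$ be the set of machines that have speed at least $\delta/2$ and hold at most $H$ clones of layer $c$. Proposition 1 and (4) give $|X(t)|\ge\delta M/4$.

The seat of a failure is weak for $X(t)$ during at least half of its window. Otherwise, for time more than $\ell_v/4$, the seat would not be weak and the layer would be active. The average work received by its clones would then exceed

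$$\frac{\ell_v}4\cdot\frac\delta8\cdot\frac{\rho\delta}2=\hat p_v,$$

so the task would have finished.

By Lemma 1, a seat of size $n_\kappa>RM$ is never weak for $X(t)$. Attempts of index $\kappa$ therefore never fail, and larger indices do not occur.

Simultaneous attempts in a layer use different seats. Integrating the bound of Lemma 1 over time shows that the failures of layer $c$ have total mass at most $2RM\tau_c$. Each non-void escalated attempt has twice the mass of the failure preceding it. Hence $\sum_jZ_{j,c}\le4RM\tau_c$, which implies (10).

**Step 2: little time is lost.** Let job $j$ be in layer $c$ at time $t$. Call $t$ *lost* for $j$ if one of the following holds.

- (a) The job later enters a layer numbered at most $c-2$.
- (b) Time $t$ lies in the window of a void attempt of layer $c$.
- (c) The non-void escalated attempts of layer $c$ hold more than $Q/2$ clones.
- (d) The job has a running non-void attempt of index greater than $\kappa$.

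We bound the weighted sum of lost times in each case.

For (a), we have $N(t)\ge R^{c-1}$, and the job is still alive when $N$ later falls below $R^{c-2}$. So all jobs satisfying (a) at $t$ are alive at the first later time at which $N<N(t)/R$. Their total weight is below $N(t)/R$. The contribution is at most $A/R$.

For (b), choose a subfamily of the void windows of layer $c$ that has the same union and covers each point at most twice. By (3), we have $N\ge R^{c+1}$ on more than a $\delta/4$ fraction of each of these windows. Their union thus has length at most $(8/\delta)\,|\{t<T:N(t)\ge R^{c+1}\}|$. The layer has weight below $R^c$, so the contribution is at most

$$\frac8\delta\int_0^T\sum_{c:\,R^{c+1}\le N(t)}R^c\,dt\le\frac{16A}{\delta R}.$$

For (c), the condition holds in layer $c$ for time at most $(2/Q)\sum_jZ_{j,c}$. By (3), (10) and (9), the expected contribution is at most $8\,\mathbb E[A]/R$.

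Case (d) occurs only in the randomized variant. Such attempts are escalated and have size at least $\theta$, so (d) holds for time at most $\sum_cZ_{j,c}/\theta$. Job $j$ has at most $\min\{\Lambda,2Q/R^2\}\le4\theta/R^2$ attempts at once. Hence $\sum_cL_{j,c}$ is at most $4\theta/R^2$ times its lifetime before $T$. By (11), the expected contribution is at most $4\,\mathbb E[A]/R^2$.

The four expected contributions total at most $26\,\mathbb E[A]/(\delta R)$.

**Step 3: the critical path advances.** Suppose that job $j$, in layer $c$, is narrow at a time that is not lost. By (3), $u_j(t)\le R^4Mw_j/R^c$, so the ordinary quota delays none of its tasks. Since (b) and (c) fail, the escalated attempts of the layer hold at most $Q/2$ clones. Every attempt has size at most $Q/2$, so the other quota delays no task either.

Every ready task of $j$ therefore has a running attempt. It is non-void and has index at most $\kappa$. Since (a) fails, $c$ is the job's final layer or the one just above it. Consequently, a task $v$ is ready during at most $2(\kappa+1)\ell_v$ of such time.

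Choose a task of $j$ that is ready just before $\min\{f_j,T\}$, and repeatedly move to its last-finishing predecessor. The ready intervals of the resulting path cover the job's lifetime before $T$. The estimates along this path sum to at most $bD_j$. The narrow time of $j$ that is not lost is thus at most

$$2(\kappa+1)\cdot\frac{64\,bD_j}{\rho\delta^2}.$$

Multiplying by $w_j$, summing over jobs and adding the bound of Step 2 proves the lemma. ∎

### E. Proof of Theorem 3

Given the offsets, the trials form a fixed input in the model of Section III, with the same $\Lambda$. Each limit is between 1 and $2^q$ times the workload of its trial.

The limits below $p_v$ sum to less than $2p_v$. Each power of two in $[1,p_v)$ is a limit with probability $1/q$. Hence the longest path of job $j$ is at most $3D_j$, and its workload is $W_j+Y_j$, where

$$0\le Y_j\le2W_j,\qquad \mathbb E[Y_j]\le2W_j/q .$$

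The variables $Y_j$ are independent.

Fix an offline schedule of the original input, with flowtimes $F_j$. We construct a fluid schedule for the trials. It processes $W_j$ as the offline schedule does. It processes the amounts $Y_j$ on additional capacity $\gamma M$, where $\gamma=\epsilon\delta/16$, giving preemptive priority to smaller $F_j$. This capacity is allowed by (1). The analysis below resembles that of random dispatching in [17].

Fix $j$, write $F=F_j$, and consider only the jobs with priority at least that of $j$. Each has original workload at most $MF$. Those arriving in a fixed interval of length $mF$, with $m\ge1$, have total original workload at most $(m+1)MF\le2mMF$.

Let $Z$ be the sum of $Y_i/(2MF)$ over the jobs arriving in that interval. Its terms are independent and lie in $[0,1]$, and $\mathbb E[Z]\le2m/q$. Since $q\ge32/\gamma$,

$$\Pr[Z\ge\gamma m/4]\le\exp\big((e-1)2m/q-\gamma m/4\big)\le e^{-\gamma m/8}.\tag{12}$$

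Suppose that $Y_j$ is unfinished at time $a_j+yF$, for an integer $y\ge1$. Then the additional capacity is in a busy period for these jobs that began no later than $a_j$. Its start lies in $(a_j-(x+1)F,\,a_j-xF]$ for some integer $x\ge0$.

Put $m=x+y+1$. The extra work arriving in $[a_j-(x+1)F,\,a_j+yF]$ is at least $\gamma M(x+y)F\ge\gamma MmF/2$, which is the event in (12). The expected time from $a_j$ until $Y_j$ is finished is therefore at most

$$F\Big(1+\sum_{y\ge1}\sum_{x\ge0}e^{-\gamma(x+y+1)/8}\Big)=O(\gamma^{-2})\,F .$$

Thus $\mathbb E[G]=O(\gamma^{-2})\sum_jw_jF_j$. Apply (5) conditionally on the offsets and then average over them. Since $R=2^{O(1/(\epsilon\delta))}$, the theorem follows. ∎
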